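# Two Levels Suffice: The Optimal Depth of Pointwise Reformulations of Pairwise AUC Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The pairwise square loss of nonlinear AUC maximization can be rewritten as a two-level composition of pointwise averages. We ask whether two levels remain the right number for other losses, where a reformulation with $m$ inner averages can in general only be approximate. For every Lipschitz pairwise loss on a bounded interval of scores, we prove that two levels attain the best error exponent in $m$ that any number of levels can attain. This exponent exceeds that of plug-in formulas, which include all low-rank and polynomial expansions of the loss, by exactly $1/2$. In particular, $\widetilde O(\varepsilon^{-1/2})$ averages give error $\varepsilon$ for every convex Lipschitz loss, whereas approximate rank gives $\widetilde O(\varepsilon^{-2/3})$. We also find where the phenomenon ends. Two levels are rate-optimal for all $\theta$-Hölder losses of $d$-dimensional scores if and only if $\theta\ge d/2$. Below this threshold, a third level can improve the error polynomially.

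## 1 Introduction

When one class is rare, as in disease screening, a scoring model is commonly judged by the Area Under the ROC Curve (AUC). The AUC and its surrogates average a loss over all pairs of a positive and a negative instance. Stochastic and distributed algorithms work most naturally with averages over single instances, so much effort has gone into removing the pairs.

For the square loss this can be done exactly. Ying, Wen, and Lyu (2016) gave a saddle point form. Wang, Liu, and Gu (2026) wrote the objective of an arbitrary nonlinear scorer as $\frac1n\sum_iF_i(\frac1n\sum_jG_j(\boldsymbol w))$ and built their Compositional Stochastic Hard Thresholding (CSHT) algorithm on this identity. The inner level computes the two class means, and the outer level revisits each instance with those means in hand.

For the hinge loss, or the AUC itself, a few moments no longer determine the objective. Suppose we allow $m$ inner averages and a small error. We could compute all of them at once and insert them into a formula. We could use two levels, as above. Or we could nest many levels, choosing each average after seeing the previous ones. *How many levels does a pairwise loss need?*

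Our contributions are as follows.

- **Two levels suffice.** For every Lipschitz loss of bounded scalar scores, two levels have the same error exponent as arbitrarily many, and it is exactly $1/2$ larger than the plug-in exponent. The comparison holds for each individual loss (Theorem 1).
- **The threshold is sharp.** The same holds for $\theta$-Hölder losses of $d$-dimensional scores when $\theta\ge d/2$. Whenever $\theta<d/2$, there is a loss for which three levels beat two by a polynomial factor (Theorem 2).
- **Optimal rates for standard losses.** Up to logarithms, we determine the number of averages needed for the hinge loss, its integer powers, and the AUC on quantized scores (Corollary 1).

## 2 Related Work

**AUC Maximization.** Pointwise reformulations have centered on the square loss (Ying, Wen, and Lyu 2016; Wang, Liu, and Gu 2026). Yang et al. (2020) handled general convex losses through Bernstein polynomials. Chen et al. (2026) note that non-quadratic losses would require their own reconstructions. We give one construction that is rate-optimal for every Lipschitz loss of scalar scores.

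**Compositional Optimization.** Algorithms are available for a deterministic outer function (Zhang and Xiao 2019), for two levels of averages (Wang, Fang, and Liu 2017), and for many levels (Yang, Wang, and Fang 2019). These works take the composition as given. We compare what the three formats can express.

**Sufficient Statistics and Debiasing.** Two papers are closest to ours. Gopalan et al. (2024) showed that convex Lipschitz functions on an interval have $\varepsilon$-approximate rank $\widetilde\Theta(\varepsilon^{-2/3})$. This gives the best earlier bound we know on the number of averages for a general convex loss. Gopalan et al. (2025) studied the bits two parties must exchange to estimate a pairwise expectation, using a randomized debiasing protocol and spectral lower bounds. Our outer level uses the same first-order correction, which is classical for quadratic functionals (Bickel and Ritov 1988). Their parties may send randomized, nonlinear functions of their distributions, so their rates do not transfer to our deterministic setting.

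**Power of Adaption.** A deep reformulation is an algorithm that makes adaptive linear measurements. For linear problems on symmetric convex sets, deterministic adaption gains at most a factor of two, while on nonsymmetric sets it can gain polynomially (see Krieg, Novak, and Ullrich 2024). Jackowski (1990) studied multilinear problems in this framework. Our problem is bilinear on two simplices, and we are not aware of an earlier result on the number of rounds it needs.

## 3 Method

### 3.1 Preliminaries and Notations

A model $h(\boldsymbol w;\cdot)$ takes values in a score set $S$, and $\ell:S\times S\to\mathbb R$ is a bounded loss. Let $\mathcal P$ be the set of finitely supported probability measures on $S$. For finitely supported signed measures $u,v$, write

$$u(g)=\sum_su_sg(s),\qquad B(u,v)=\sum_{s,t}u_sv_t\,\ell(s,t).$$

Given data $(\boldsymbol x_i,y_i)_{i\le n}$ with a fraction $r$ of positives, put $s_i=h(\boldsymbol w;\boldsymbol x_i)$. Let $p$ and $q$ be the empirical laws of the positive and negative scores. The pairwise objective is $f(\boldsymbol w)=B(p,q)$.

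A *statistic* is a pair $g=(g^+,g^-)$ of functions on $S$. Its pointwise average is

$$\langle g\rangle=p(g^+)+q(g^-)=\frac1n\sum_{i=1}^n\Big(\frac{g^+(s_i)}{r}\mathbb I_{[y_i=1]}+\frac{g^-(s_i)}{1-r}\mathbb I_{[y_i=-1]}\Big).$$

We write $\sigma_j(M)$ for the $j$-th largest singular value of a matrix, taken to be zero beyond its size. The *worst-case spectrum* of the loss is

$$\sigma_j^*=\sup_{p,q\in\mathcal P}\sigma_j(T_{p,q}),\qquad T_{p,q}=\big(\sqrt{p_s}\,\ell(s,t)\sqrt{q_t}\big)_{s,t}.$$

Unmarked norms are Euclidean or spectral. The letters $c,C$ denote positive absolute constants whose values may change. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the loss and on the exponents involved.

### 3.2 Multi-Level Reformulations

**Definition 1.** An *$L$-level reformulation of width $m$*, for $L\ge2$, computes

$$z_l=\big\langle g_l[z_1,\dots,z_{l-1}]\big\rangle\in\mathbb R^{m_l}\quad(1\le l<L),\qquad \widehat B=\big\langle F[z_1,\dots,z_{L-1}]\big\rangle\in\mathbb R,$$

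where $\sum_lm_l\le m$. Each statistic may depend arbitrarily on its bracketed arguments. A *plug-in* reformulation has $L=2$ and an output that depends on $z_1$ alone. The *error* is $\sup_{p,q\in\mathcal P}|B-\widehat B|$.

Let $E_L(m)$ and $E_{\rm pl}(m)$ be the infimal errors, and put $E_\infty=\inf_LE_L$. Then

$$E_\infty\le\dots\le E_3\le E_2\le E_{\rm pl}.$$

Proposition 1 of Wang, Liu, and Gu (2026) says that $E_2(2)=0$ for the square loss. We do not count the copy of $\boldsymbol w$ that their inner map passes along.

**Remark 1.** The error is uniform over models and data sets. With error $\varepsilon$, a minimizer of $\widehat B$ under any constraint on $\boldsymbol w$, such as an $\ell_0$ constraint, is $2\varepsilon$-optimal for $f$ under that constraint. Allowing real weights in $\mathcal P$ prevents encoding a whole data set in one real number. For continuous maps it changes nothing, since rational weights are dense.

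### 3.3 Algorithm

Assume for now that $|S|=N\ge2$. Continuous scores are handled by interpolation on a grid in Appendix C. Put $\Gamma_m=\sum_{j=m+1}^N\sigma_j^*$. We first split the loss in a way that serves all data distributions at once.

**Proposition 1.** *(Proof in Appendix A) For every $m\ge1$ there are maps $\phi,\psi:S\to\mathbb R^{4m}$ and $a,b:S\to\mathbb R^N$ such that, for all $s,t$,*

$$\ell(s,t)=\phi(s)^\top\psi(t)+a(s)^\top b(t),\qquad\|a(s)\|^2,\ \|b(t)\|^2\le8\Gamma_m .$$

The inner level computes the means of $\phi$ and $\psi$ exactly and sketches the means of $a$ and $b$. The outer level cancels the first-order effect of the sketching error.

**Algorithm 1: Debiased two-level reformulation**

1. *Before seeing data,* fix $\phi,\psi,a,b$. Fix linear sketches $\Phi_\pm$ into $\mathbb R^m$ and decoders $\Delta_\pm$ for the convex hulls of $a(S)$ and $b(S)$, as in Lemma 1 of Appendix A.
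2. *Inner level.* Compute the $10m$ averages $p(\phi)$, $q(\psi)$, $p(\Phi_+a)$ and $q(\Phi_-b)$.
3. *Outer level.* With $\hat a=\Delta_+(p(\Phi_+a))$ and $\hat b=\Delta_-(q(\Phi_-b))$, return $\widehat B=\frac1n\sum_iF_i$, where

$$F_i=p(\phi)^\top q(\psi)-\hat a^\top\hat b+\frac{a(s_i)^\top\hat b}{r}\mathbb I_{[y_i=1]}+\frac{\hat a^\top b(s_i)}{1-r}\mathbb I_{[y_i=-1]}.$$

Expanding shows that the error is a product of two sketching errors:

$$B-\widehat B=(p(a)-\hat a)^\top(q(b)-\hat b).\tag{1}$$

The decoders are convex quadratic programs, and their solutions are Lipschitz in the inner averages.

**Proposition 2.** *(Proof in Appendix A) If $|S|=N\ge2$, then*

$$E_2(10m)\le C\,\Gamma_m\frac{\log N}{m},\qquad E_{\rm pl}(10m)\le C\,\Gamma_m\sqrt{\frac{\log N}{m}}.$$

## 4 Approximation Analysis

### 4.1 Basic Assumptions

**Assumption 1 (Hölder loss).** We have $S=[0,1]^d$, and for some $0<\theta\le1$ and $H>0$,

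$$|\ell(s,t)-\ell(s',t')|\le H\big(\|s-s'\|_\infty^\theta+\|t-t'\|_\infty^\theta\big).$$

The usual AUC surrogates on bounded scores satisfy this with $d=\theta=1$ after rescaling. Larger $d$ covers vector-valued scores, as in multi-class models. We assume no convexity, symmetry or translation invariance.

**Definition 2 (Exponent).** The exponent of a bounded nonnegative sequence $(x_m)$ is $\sup\{\beta\ge0:x_m=O(m^{-\beta})\}\in[0,\infty]$. We write $\alpha_{\rm pl},\alpha_L,\alpha_\infty,\alpha_\sigma$ for the exponents of $E_{\rm pl},E_L,E_\infty,\sigma^*$.

### 4.2 Main Theorems

The spectrum that controls Algorithm 1 also limits every other reformulation.

**Proposition 3.** *(Proof in Appendix B) For every bounded loss and every $m\ge1$,*

$$E_\infty(m)\ge\frac{\sigma^*_{64(m+1)}}{32\pi e},\qquad E_{\rm pl}(m)\ge\sqrt m\,\sigma^*_{2m+1}.$$

**Theorem 1.** *(Proof in Appendix C) Let Assumption 1 hold.*

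1. *If $E_\infty(m)=O(m^{-\beta})$ for some $\beta>1$, then*
$$E_2(m)=O(m^{-\beta}\log m),\qquad E_{\rm pl}(m)=O\big(m^{1/2-\beta}\sqrt{\log m}\big).$$
*For $\beta=1$, both bounds hold with one more factor of $\log m$.*
2. *If $\theta\ge d/2$, then*
$$\alpha_{\rm pl}+\tfrac12=\alpha_2=\alpha_3=\dots=\alpha_\infty=\alpha_\sigma .$$

**Remark 2.** Saddle point forms do not have a better exponent either. Consider $\widehat B=\min_x\max_y\langle F[x,y]\rangle$ over convex sets of total dimension $m$. Suppose each $F^\pm[x,y](s)$ is differentiable and convex-concave in $(x,y)$, and a saddle point always exists. Appendix B shows that the first bound of Proposition 3 applies to these forms too.

**Theorem 2.** *(Proof in Appendix D) Let $0<\theta\le1$ with $\theta<d/2$, and let $\theta/d<\gamma<1/2$. There is a loss satisfying Assumption 1 for which*

$$E_2(m)=\Omega(m^{-2\gamma}),\qquad E_3(m)=O(m^{-\gamma-1/2}\log^3m).$$

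*In particular, $\alpha_3>\alpha_2$.*

**Remark 3.** Two levels are therefore rate-optimal for all Lipschitz losses exactly when $d\le2$. The restriction $\beta\ge1$ in Theorem 1 is also sharp. For $1/2<\beta<1$, take $\gamma=\beta-1/2$ and $\theta$ small. Three levels then reach exponent $\beta$, while two reach at most $2\beta-1$.

## 5 Applications

We now specialize to the losses used in AUC maximization. The margin $\mu<1$ below arises by rescaling a unit margin on a score interval longer than one.

**Corollary 1.** *(Proof in Appendix E)*

1. *Let $\ell(s,t)=(\mu-s+t)_+^\nu$ on $[0,1]^2$, with $0\le\mu<1$ and an integer $\nu\ge1$. Then*
$$\Omega(m^{-\nu-1})\le E_\infty(m)\le E_2(m)\le O(m^{-\nu-1}\log m),$$
$$\Omega(m^{-\nu-1/2})\le E_{\rm pl}(m)\le O\big(m^{-\nu-1/2}\sqrt{\log m}\big).$$
2. *Every Lipschitz loss on $[0,1]^2$ that is convex in its first argument has $E_2(m)=O(m^{-2}\log^{3/2}m)$.*
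3. *For the AUC loss $\mathbb I_{[s<t]}$ on $N$ score values, and $1\le m\le cN$,*
$$\frac cm\le E_\infty(m)\le E_2(m)\le\frac{C\log^2N}{m},\qquad\frac c{\sqrt m}\le E_{\rm pl}(m)\le\frac{C\log^{3/2}N}{\sqrt m}.$$

| Loss | Plug-in | Two levels | Any depth |
|---|---|---|---|
| AUC on $N$ score values | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $\varepsilon^{-1}$ |
| Hinge | $\varepsilon^{-2/3}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| Squared hinge | $\varepsilon^{-2/5}$ | $\varepsilon^{-1/3}$ | $\varepsilon^{-1/3}$ |

Table 1: Width necessary and sufficient for error $\varepsilon$, up to logarithms of $1/\varepsilon$ and $N$. The first row assumes $N\ge C\varepsilon^{-2}$. The plug-in entry for the hinge recovers the rate of Gopalan et al. (2024).

## 6 Conclusion

The two-level format introduced for the square loss is rate-optimal for every Lipschitz loss of bounded scalar scores. Revisiting the data once improves the exponent by exactly one half. Further visits can improve it only when $\theta<d/2$.

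These results concern approximation. We do not claim that the reformulated objective satisfies the restricted strong convexity needed for CSHT to converge, and its conditioning remains to be studied. The loss in Theorem 2 is specially constructed, and its three-level scheme uses a discontinuous selection step. We leave open whether the logarithms in Theorem 1 are necessary, and whether a fourth level can improve the exponent.

## Appendix A: The Two-Level Construction

**Proof of Proposition 1.** We use a two-sided, regularized version of the optimal design argument of Kiefer and Wolfowitz (1960). If $\Gamma_m=0$, the matrix $\ell$ has rank at most $m$ and we take $a=b=0$. Otherwise put $\lambda=\Gamma_m/m$ and maximize

$$\Psi(p,q)=\sum_j\log\big(1+\sigma_j(T_{p,q})/\lambda\big)$$

over the compact set of pairs $p,q\in\mathcal P$ with all entries at least $1/(2N)$.

At a maximizer, let $\sigma_j$ be the nonzero singular values of $T_{p,q}$. Its singular value decomposition gives

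$$\ell(s,t)=\sum_j\sigma_jf_j(s)g_j(t)\quad\text{for all }s,t,$$

with $(f_j)$ orthonormal in $L^2(p)$ and $(g_j)$ orthonormal in $L^2(q)$. Define $\tau_s=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}f_j(s)^2$. Then

$$\sum_sp_s\tau_s=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\le m+\frac{\Gamma_m}\lambda=2m.\tag{2}$$

Fix $q$ and let $x_s=(\ell(s,t)\sqrt{q_t})_t$. On the span of these vectors, $\Sigma(p)=\sum_sp_sx_sx_s^\top$ is positive definite for every positive $p$. We have $\Psi=\operatorname{tr}\chi(\Sigma(p))$ with $\chi(x)=\log(1+\sqrt x/\lambda)$, which is smooth for $x>0$. At the maximizer, $\Sigma(p)$ has eigenvalues $\sigma_j^2$, and $x_s$ has coordinates $\sigma_jf_j(s)$ in the corresponding eigenbasis. Hence

$$\frac{\partial\Psi}{\partial p_s}=x_s^\top\chi'(\Sigma(p))x_s=\sum_j\frac{\sigma_j^2f_j(s)^2}{2\sigma_j(\sigma_j+\lambda)}=\frac{\tau_s}2.$$

The equal mixture $p'$ of the point mass $\delta_s$ and the uniform law is feasible. First-order optimality and (2) give $\tau_s/2\le p'(\tau)\le p(\tau)\le2m$. Therefore

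$$\sum_{j:\sigma_j\le\lambda}\sigma_jf_j(s)^2\le2\lambda\tau_s\le8\Gamma_m .$$

Varying $q$ gives the same bound for the $g_j$. Take $a=(\sqrt{\sigma_j}f_j)_{\sigma_j\le\lambda}$ and $b=(\sqrt{\sigma_j}g_j)_{\sigma_j\le\lambda}$. By (2), at most $4m$ singular values exceed $\lambda$, and those terms form $\phi^\top\psi$. ∎

The next lemma is a stable form of a bound of Carl and Pajor (1988).

**Lemma 1.** *Let $\mathcal K$ be the convex hull of $N\ge2$ vectors of norm at most $\rho$. There is a linear map $\Phi$ into $\mathbb R^m$ with*

$$\big|\|\Phi x\|-\|x\|\big|\le\delta:=C\rho\sqrt{(\log N)/m}\qquad(x\in\mathcal K-\mathcal K).$$

*There is also a $C\sqrt m$-Lipschitz map $\Delta:\mathbb R^m\to\mathcal K$ with $\|\Delta(\Phi x)-x\|\le2\delta$ for all $x\in\mathcal K$.*

*Proof.* Assume $\rho>0$. Let $G$ be a standard Gaussian matrix with $m$ rows, and $\zeta$ a standard Gaussian vector. The matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) states that, for bounded $X$,

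$$\mathbb E\sup_{x\in X}\big|\|Gx\|-\sqrt m\|x\|\big|\le C\,\mathbb E\sup_{x\in X}|\zeta^\top x|.$$

For $X=\mathcal K-\mathcal K$ the right side is at most $C\rho\sqrt{\log N}$. So some realization of $\Phi=G/\sqrt m$ works.

Put $\eta=\delta/\rho$, and let $\Delta(y)$ minimize $\|\Phi x'-y\|^2+\eta^2\|x'\|^2$ over $x'\in\mathcal K$. For $y=\Phi x$, comparison with $x'=x$ gives $\|\Phi(\Delta(y)-x)\|\le\delta$. Thus $\|\Delta(y)-x\|\le2\delta$. Finally, $(\Phi\Delta(y),\eta\Delta(y))$ is the projection of $(y,0)$ onto a convex set, so $\Delta$ is $1/\eta$-Lipschitz. ∎

**Proof of Proposition 2.** Apply Lemma 1 with $\rho^2=8\Gamma_m$. By (1), Algorithm 1 has error at most $4\delta^2$. The plug-in output $p(\phi)^\top q(\psi)+\hat a^\top\hat b$ has error at most

$$\|p(a)-\hat a\|\,\|q(b)\|+\|\hat a\|\,\|q(b)-\hat b\|\le4\rho\delta.\qquad∎$$

## Appendix B: Lower Bounds at Every Depth

Write $u\perp V$ if $u(g)=0$ for all $g\in V$.

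**Lemma 2.** *Fix a reformulation of width $m$ and error $\varepsilon$, and a pair $p,q\in\mathcal P$. There are function spaces $V^\pm$ of dimension at most $m+1$, containing the constants, such that*

$$|B(p'-p,q'-q)|\le4\varepsilon\tag{3}$$

*whenever $p',q'\in\mathcal P$, $p'-p\perp V^+$ and $q'-q\perp V^-$. If $L=2$, the spaces do not depend on $(p,q)$, and*

$$|B(u,v)|\le\varepsilon\|u\|_1\|v\|_1\qquad(u\perp V^+,\ v\perp V^-).\tag{4}$$

*For a plug-in reformulation, $|B(u,\delta_t)|\le\varepsilon\|u\|_1$ for all $u\perp V^+$ and $t\in S$.*

*Proof.* Run the reformulation on $(p,q)$. Let $V^\pm$ be spanned by $1$ and the coordinates of the inner functions $g_l^\pm$ used in this run. By induction on $l$, all four inputs in $\{p,p'\}\times\{q,q'\}$ produce the same $z_l$. They therefore use the same outer statistic. Its average is a function of the first measure plus a function of the second, so the alternating sum of the four outputs vanishes. This proves (3).

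A signed measure of total mass zero and $\ell_1$-norm two is a difference of two elements of $\mathcal P$. So (4) follows from (3) by scaling. In the plug-in case, $(p,\delta_t)$ and $(p',\delta_t)$ have equal outputs, which gives the last claim in the same way. ∎

For the forms in Remark 2, let $V^\pm$ be spanned by $1$ and the $m$ partial derivatives of $F^\pm$ at a saddle point for $(p,q)$. The four objectives have the same gradient there, so this point is a saddle point for all of them. Hence (3) holds again, and (3) is all that the first bound of Proposition 3 uses.

We also need a standard maximal-volume form of restricted invertibility (compare Naor and Youssef 2017).

**Lemma 3.** *Let $p\in\mathcal P$, and suppose $\sum_sp_sx_sx_s^\top$ has at least $4k$ eigenvalues that are at least $\lambda^2>0$. Then some $2k$ of the vectors $x_s$ form a matrix with $\sigma_k\ge\lambda\sqrt k$.*

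*Proof.* Choose $2k$ vectors whose Gram matrix $G$ has the largest determinant. This determinant is positive. Each chosen vector is, among all $x_s$, farthest from the span $W$ of the other $2k-1$. Its squared distance from $W$ is thus at least

$$\sum_sp_s\operatorname{dist}(x_s,W)^2\ge2k\lambda^2 .$$

The diagonal entries of $G^{-1}$ are the reciprocals of these squared distances, so $\operatorname{tr}G^{-1}\le\lambda^{-2}$. At least $k$ eigenvalues of $G$ are at most $\sigma_k^2$. Hence $k/\sigma_k^2\le\lambda^{-2}$. ∎

**Proof of Proposition 3.** Fix a reformulation of width $m$ and error $\varepsilon$. Put $k=4(m+1)$, and suppose $\sigma_{16k}(T_{p,q})\ge\lambda>0$ for some $p,q$.

Apply Lemma 3, with $4k$ in place of $k$, to $x_s=(\ell(s,t)\sqrt{q_t})_t$. We obtain scores $s_1,\dots,s_{8k}$ such that, for $y_t=(\ell(s_i,t))_i$, the matrix $\sum_tq_ty_ty_t^\top$ has $4k$ eigenvalues that are at least $4k\lambda^2$. A second application gives scores $t_1,\dots,t_{2k}$ such that

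$$M=(\ell(s_i,t_j))_{i,j}\quad\text{satisfies}\quad\sigma_k(M)\ge2k\lambda .$$

Apply Lemma 2 at the uniform laws on these two sets of scores. Let $P_+$ and $P_-$ be the orthogonal projections of $\mathbb R^{8k}$ and $\mathbb R^{2k}$ onto the annihilators of $V^+$ and $V^-$. The matrix $M'=P_+MP_-$ differs from $M$ by a matrix of rank at most $2(m+1)=k/2$. So with $\kappa=k/2$ we have $\sigma_\kappa(M')\ge2k\lambda$.

Let $U_+$ and $U_-$ be the spans of the top $\kappa$ left and right singular vectors of $M'$. They lie in the ranges of $P_+$ and $P_-$. Put

$$X=U_+\cap[-1,1]^{8k},\qquad Y=U_-\cap[-1,1]^{2k}.$$

For $x\in X$ and $y\in Y$, adding $x/(8k)$ and $y/(2k)$ to the uniform laws gives probability measures. By (3), $|x^\top M'y|=|x^\top My|\le64k^2\varepsilon$. In other words,

$$M'Y\subseteq64k^2\varepsilon\,X^\circ,$$

where $X^\circ$ is the polar of $X$ in $U_+$.

We now compare volumes using two classical facts. Every $\kappa$-dimensional central section of a cube $[-1,1]^n$ has volume at least $2^\kappa$ (Vaaler 1979). For a symmetric convex body in dimension $\kappa$, the product $\operatorname{vol}(X)\operatorname{vol}(X^\circ)$ is at most its value for the Euclidean ball (Santaló 1949), and hence at most $(2\pi e/\kappa)^\kappa$. Since $M':U_-\to U_+$ multiplies volumes by at least $(2k\lambda)^\kappa$, taking $\kappa$-th roots gives

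$$2k\lambda\cdot2\le64k^2\varepsilon\cdot\frac{\pi e}{\kappa}.$$

Thus $\lambda\le32\pi e\,\varepsilon$, which is the first bound.

Now consider a plug-in reformulation. By the last claim of Lemma 2 and $\ell_1$–$\ell_\infty$ duality, on any finite set each $\ell(\cdot,t)$ is uniformly within $\varepsilon$ of $V^+$. So every $T_{p,q}$ is a matrix of rank at most $m+1$ plus a matrix of Frobenius norm at most $\varepsilon$. The latter has $\sigma_m\le\varepsilon/\sqrt m$, and therefore $\sigma_{2m+1}(T_{p,q})\le\varepsilon/\sqrt m$. ∎

## Appendix C: Proof of Theorem 1

From here on, $n$ is a free integer parameter. Take the grid of mesh $1/n$ in $[0,1]^d$, which has $N=(n+1)^d$ points. Spread each score over the corners of its cell using multilinear interpolation weights. This maps $p,q$ linearly to grid laws $\tilde p,\tilde q$, with

$$|B(p,q)-B(\tilde p,\tilde q)|\le2Hn^{-\theta}.$$

An average under $(\tilde p,\tilde q)$ is the average of the interpolated statistic under $(p,q)$. Restricting the loss to the grid does not increase $\sigma_j^*$. Proposition 2 therefore gives

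$$E_2(10m)\le C\frac{\log N}{m}\sum_{j=m+1}^N\sigma_j^*+2Hn^{-\theta},\tag{5}$$

and the same bound for $E_{\rm pl}(10m)$ with $\sqrt{(\log N)/m}$ in place of $(\log N)/m$.

Suppose $\sigma_j^*=O(j^{-\beta})$ with $\beta\ge1$, and take $n=\lceil m^{\beta/\theta}\rceil$. Then $\log N=O(\log m)$. The sum in (5) is $O(m^{1-\beta})$ if $\beta>1$, and $O(\log m)$ if $\beta=1$. Since the errors are nonincreasing in $m$,

$$\sigma_j^*=O(j^{-\beta})\ \Longrightarrow\ E_2(m)=O(m^{-\beta}\log m),\quad E_{\rm pl}(m)=O\big(m^{1/2-\beta}\sqrt{\log m}\big),\tag{6}$$

with one more logarithm when $\beta=1$. By Proposition 3, $E_\infty(m)=O(m^{-\beta})$ implies the premise of (6). This proves part 1.

For part 2, recording $\tilde p$ and $\tilde q$ in full gives $E_{\rm pl}(m)=O(m^{-\theta/d})$. By Proposition 3, $\sigma_j^*=O(j^{-\theta/d-1/2})$, which is $O(1/j)$ when $\theta\ge d/2$. So the set of $\beta\ge1$ to which (6) applies is nonempty and has supremum $\alpha_\sigma$. Hence $\alpha_2\ge\alpha_\sigma$ and $\alpha_{\rm pl}+\frac12\ge\alpha_\sigma$.

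Proposition 3 gives $\alpha_\infty\le\alpha_\sigma$ and $\alpha_{\rm pl}+\frac12\le\alpha_\sigma$. Since $\alpha_2\le\alpha_L\le\alpha_\infty$, all these quantities are equal. ∎

## Appendix D: Proof of Theorem 2

We build a loss in which the negative scores determine which projections of the positive scores matter. Three levels can find those projections, sketch them, and debias. Two levels must choose the sketch first.

### D.1 A finite loss

Let $K\ge2$ be a power of two, and let $\mathbb F$ be the field with $K$ elements. For $x\in\mathbb F^2$ and $i\in\mathbb F$, put $\pi_i(x)=x_1+ix_2$. Given $K\times K$ sign matrices $\Xi_i$, define the $K^2\times K^2$ matrix

$$A\big(x,(i,y)\big)=\Xi_i(\pi_i(x),y).$$

For a vector $u$ indexed by rows, let $\pi_iu$ be its pushforward under $\pi_i$. For a vector $v$ indexed by columns, let $v_i=(v_{(i,y)})_y$ be its $i$-th block. Distinct points collide under at most one $\pi_i$. So for all weights $w_i\ge0$,

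$$\sum_iw_i\|\pi_iu\|^2\le\Big(\sum_iw_i\Big)\|u\|^2+\Big(\max_iw_i\Big)\|u\|_1^2.\tag{7}$$

**Lemma 4.** *The signs can be chosen so that $\|\Xi_i\|\le C_0\sqrt K$ for all $i$, with an absolute constant $C_0\ge1$, and so that for all integers $k\ge1$ and all $\|u\|_1,\|v\|_1\le2$,*

$$|u^\top Av|^2\le Ck\log K\,\Big(\|v\|_\infty+\frac1k\Big)\Big(\frac1k+\sum_i\|v_i\|_1\|\pi_iu\|^2\Big).\tag{8}$$

*Proof.* Choose independent uniform signs. We have $\Pr(\|\Xi_i\|>C(2\sqrt K+t))\le2e^{-t^2}$ (Vershynin 2018, Theorem 4.4.5). So for large $C_0$ the norm bounds all hold with probability at least $3/4$.

For fixed $u,v$, the quantity $u^\top Av$ is a Rademacher sum with variance

$$V(u,v)=\sum_i\|\pi_iu\|^2\|v_i\|^2.$$

Call a vector *$k$-simple* if it is an average of $k$ vectors, each zero or a signed coordinate vector. There are at most $(2K^2+1)^{2k}$ pairs of $k$-simple vectors. By Hoeffding's inequality and a union bound, with probability at least $3/4$,

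$$|u^\top Av|^2\le Ck\log K\cdot V(u,v)$$

for every $k$ and every $k$-simple pair. Fix signs for which both events hold.

We pass to general vectors by Maurey's sampling argument. After rescaling, assume $\|u\|_1,\|v\|_1\le1$. Let $\tilde u$ be the average of $k$ independent vectors, each equal to $\operatorname{sign}(u_x)e_x$ with probability $|u_x|$ and to zero with the remaining probability. Define $\tilde v$ independently in the same way. Then $\mathbb E\,\tilde u^\top A\tilde v=u^\top Av$, and

$$\mathbb E\|\pi_i\tilde u\|^2\le\|\pi_iu\|^2+\frac1k,\qquad\mathbb E\|\tilde v_i\|^2\le\|v_i\|^2+\frac{\|v_i\|_1}k\le\Big(\|v\|_\infty+\frac1k\Big)\|v_i\|_1 .$$

Jensen's inequality gives $|u^\top Av|^2\le Ck\log K\cdot\mathbb EV(\tilde u,\tilde v)$, and (8) follows. ∎

### D.2 Two levels fail

**Lemma 5.** *For the loss $A$, if $m+1\le K/(100C_0^2)$, then $E_2(m)\ge1/4$.*

*Proof.* For $i,j\in\mathbb F$, let $u^{ij}$ be the uniform law on the line $\pi_i^{-1}(j)$ minus the uniform law on $\mathbb F^2$. Let $v^{ij}$ equal $\Xi_i(j,\cdot)/K$ in block $i$ and zero elsewhere. Then $\|u^{ij}\|_1\le2$ and $\|v^{ij}\|_1=1$.

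The outer products of the indicators of these lines sum to $KI+\mathbf 1\mathbf 1^\top-Z$, where $Z=(\mathbb I_{[x_2=x_2']})_{x,x'}\succeq0$. Centering removes $\mathbf 1\mathbf 1^\top$. Together with Lemma 4, this gives

$$\sum_{i,j}u^{ij}(u^{ij})^\top\preceq\frac IK,\qquad\sum_{i,j}v^{ij}(v^{ij})^\top\preceq\frac{C_0^2I}K.$$

Take a two-level reformulation of width $m$ and error $\varepsilon$. Let $\Pi_\pm$ be the orthogonal projections onto its spaces $V^\pm$ from Lemma 2. Draw $(i,j)$ uniformly, drop the superscripts, and put $\delta=C_0\sqrt{(m+1)/K}\le1/10$. Since $\|\cdot\|_1\le K\|\cdot\|$ in dimension $K^2$, taking traces gives

$$\mathbb E\|\Pi_+u\|_1^2\le\delta^2,\qquad\mathbb E\|\Pi_-v\|_1^2\le\delta^2 .$$

The vector $Av$ equals one on the line $\pi_i^{-1}(j)$. Subtracting its mean over $\mathbb F^2$ and averaging gives

$$\mathbb E\,u^\top Av=1-K^{-3}\,\mathbb E\|\Xi_i^\top\mathbf 1\|^2\ge1-C_0^2/K\ge1-\delta^2 .$$

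Put $u'=u-\Pi_+u$ and $v'=v-\Pi_-v$. The entries of $A$ are signs, so Cauchy–Schwarz yields

$$\mathbb E\,u'^\top Av'\ge1-3\delta-2\delta^2\ge0.68,\qquad\mathbb E\,\|u'\|_1\|v'\|_1\le(2+\delta)(1+\delta)\le2.31 .$$

By (4), $\varepsilon\ge0.68/2.31>1/4$. ∎

### D.3 Three levels succeed

**Lemma 6.** *For every $k\ge1$, a three-level scheme of width $6k$ approximates $p^\top Aq$ within $C(\log K)^2/\sqrt k$, for all nonnegative vectors $p,q$ of mass at most one. Its inner values are linear in $(p,q)$ and its output is affine in $(p,q)$, given the earlier levels. If $k\ge K^2$, the scheme is exact.*

*Proof.* If $k\ge K^2$, record $p$ and $q$. Otherwise put $D=\lceil\log_2(8K^4)\rceil$.

*Level one.* We use a deterministic count-min sketch, after Cormode and Muthukrishnan (2005). Given at most $K^2$ indices, assign each to $D$ buckets drawn independently and uniformly from $2k$ buckets. The probability that some $s\le k$ indices have all their buckets inside a set of size $s$ is at most

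$$\sum_{s\ge1}(2kK^2)^s2^{-Ds}\le\sum_{s\ge1}4^{-s}<1.$$

By Hall's theorem, there is thus an assignment in which any $k$ or fewer indices can be matched to distinct buckets of theirs.

Record the $2k$ bucket masses of $q$, whose sum is at most $D$. Let $\bar q_z$ be the smallest mass among the buckets of column $z$. Then $q_z\le\bar q_z$, and any $k$ or fewer of the $\bar q_z$ sum to at most $D$. Let $\mathcal J$ index the $k$ largest of them. Outside $\mathcal J$ we have $\bar q_z\le D/k$.

Do the same for the block masses $Q_i=\|q_i\|_1$. This gives bounds $\bar Q_i\ge Q_i$ and a set $\mathcal I$ of at most $k$ blocks with

$$\sum_{i\in\mathcal I}\bar Q_i\le D,\qquad\bar Q_i\le D/k\quad(i\notin\mathcal I).$$

*Level two.* Record $q_z$ for $z\in\mathcal J$. Define

$$a(x)=\Big(e_x,\ \big(\bar Q_i^{1/2}e_{\pi_i(x)}\big)_{i\in\mathcal I}\Big),\qquad\|a(x)\|^2\le1+D.$$

Apply Lemma 1, with $k$ rows, to these vectors and zero. Record $p(\Phi a)$.

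*Level three.* As a function of the recorded values, choose a pair $(\hat p,\hat q)$ of nonnegative vectors of mass at most one that produces them. Output

$$p^\top A\hat q+\hat p^\top Aq-\hat p^\top A\hat q.$$

The error is $|u^\top Av|$, where $u=p-\hat p$ and $v=q-\hat q$.

The level-one bounds hold for both $q$ and $\hat q$, and $v$ vanishes on $\mathcal J$. So $\|v\|_\infty\le D/k$ and $\|v_i\|_1\le2\bar Q_i$. Since $\Phi\,u(a)=0$, Lemma 1 gives

$$\|u\|^2+\sum_{i\in\mathcal I}\bar Q_i\|\pi_iu\|^2=\|u(a)\|^2\le CD^2/k .$$

Applying (7) to the blocks outside $\mathcal I$, we obtain

$$\sum_i\|v_i\|_1\|\pi_iu\|^2\le2\sum_{i\in\mathcal I}\bar Q_i\|\pi_iu\|^2+2\|u\|^2+\frac{8D}k\le\frac{CD^2}k .$$

Now (8) gives $|u^\top Av|^2\le CD^4/k$. ∎

### D.4 Assembling a Hölder loss

For $j\ge1$, let $K_j=2^j$ and let $A_j$ be the matrix above. Place disjoint cubes of side $1/(2j^2)$ along the diagonal of $[0,1]^d$. The $j$-th cube contains $K_j^2$ sup-norm balls with disjoint interiors, with centers $s_{j,x}$ and radius $\rho_j=1/(4j^2\lceil K_j^{2/d}\rceil)$. Define

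$$\varphi_{j,x}(s)=\Big(1-\frac{\|s-s_{j,x}\|_\infty}{\rho_j}\Big)_+,\qquad\ell(s,t)=\sum_jK_j^{-2\gamma}\sum_{x,z}A_j(x,z)\varphi_{j,x}(s)\varphi_{j,z}(t).$$

The $j$-th term is bounded by $K_j^{-2\gamma}$ and is $K_j^{-2\gamma}/\rho_j$-Lipschitz in each variable. Its $\theta$-Hölder constant is therefore $O(j^2K_j^{-2(\gamma-\theta/d)})$. These constants are summable, so Assumption 1 holds.

On the centers of scale $j$, the loss equals $K_j^{-2\gamma}A_j$. Lemma 5, applied with the least $K_j\ge100C_0^2(m+1)$, gives $E_2(m)=\Omega(m^{-2\gamma})$.

For the upper bound, let $p^{(j)}=(p(\varphi_{j,x}))_x$ and $q^{(j)}=(q(\varphi_{j,z}))_z$. These vectors are nonnegative with mass at most one, and

$$B(p,q)=\sum_jK_j^{-2\gamma}\,(p^{(j)})^\top A_jq^{(j)}.$$

Every affine function of $(p^{(j)},q^{(j)})$ is a pointwise average. Fix $k\ge2$ and run Lemma 6 in parallel on the $O(\log k)$ scales with $K_j^{2\gamma}\le k^{\gamma+1/2}$. The omitted scales contribute $O(k^{-\gamma-1/2})$. The error on the retained scales is at most

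$$\sum_{j:K_j^2>k}K_j^{-2\gamma}\,\frac{C\log^2K_j}{\sqrt k}=O(k^{-\gamma-1/2}\log^2k).$$

The total width is $O(k\log k)$. Since $\gamma+1/2<1$, we get $E_3(m)=O(m^{-\gamma-1/2}\log^3m)$. ∎

## Appendix E: Proof of Corollary 1

We first show that $\ell(s,t)=(\mu-s+t)_+^\nu$ has $\sigma_j^*=\Theta(j^{-\nu-1})$ for every integer $\nu\ge0$, where $x_+^0=\mathbb I_{[x>0]}$.

*Upper bound.* Fix $p,q$, and shift $q$ by $\mu$ so that the loss becomes $(t-s)_+^\nu$. Cut $[0,2]$ at the multiples of $1/n$ and at the $i/n$-quantiles of both laws. This gives $O(n)$ cells. Each is a point or an open interval whose length, $p$-mass and $q$-mass are at most $1/n$.

The entries of $T_{p,q}$ with $s$ and $t$ in the same open interval form a block diagonal matrix of norm at most $n^{-\nu-1}$. Set these entries to zero. Within a cell of rows, each column is then $\sqrt{p_s}$ times a polynomial in $s$ of degree at most $\nu$. The remaining matrix thus has rank $O(n)$, which proves $\sigma_j^*=O(j^{-\nu-1})$.

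*Lower bound.* Let $\eta=(1-\mu)/((\nu+2)n)$. For $0\le i<n$ and $0\le l\le\nu+1$, take the scores

$$t_{i,l}=\big((\nu+2)i+l\big)\eta,\qquad s_i=\mu+t_{i,\nu}+\eta/2 .$$

Consider the $(\nu+1)$-th finite difference in $l$ of $\ell(s_{i'},t_{i,l})$. It equals $(\eta/2)^\nu$ when $i'=i$. It vanishes when $i'\ne i$, because the loss is then a polynomial of degree at most $\nu$ on these points.

So the loss matrix $M$ on these scores satisfies $MZ=(\eta/2)^\nu I_n$ for a matrix $Z$ with $\|Z\|\le2^{\nu+1}$. Taking uniform laws gives

$$\sigma_n^*\ge\frac{(\eta/2)^\nu}{2^{\nu+1}\,n\sqrt{\nu+2}}=\Omega(n^{-\nu-1}).$$

*Part 1* now follows from Proposition 3 and (6).

*Part 3.* Take $\nu=\mu=0$. Only the order of the scores matters, and the lower bound uses $3n$ of them. Hence $\sigma_j^*\le C/j$ for all $j$, and $\sigma_j^*\ge c/j$ for $j\le N/3$. In particular $\Gamma_m\le C\log N$, and Propositions 2 and 3 give the claim.

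*Part 2.* By part 1, the loss $(t-s)_+$ has a plug-in reformulation of width $m$ and error $\varepsilon=O(m^{-3/2}\sqrt{\log m})$. As in Appendix B, on any finite set every function $s\mapsto(t-s)_+$ is within $\varepsilon$ of its space $V^+$.

We use the reduction to hinges from Gopalan et al. (2024). On a finite set, a convex $H$-Lipschitz function is an affine function plus a nonnegative combination of these hinges with total weight at most $2H$. Each $\ell(\cdot,t)$ is therefore within $2H\varepsilon$ of $V^++\operatorname{span}\{s\}$, which has dimension at most $m+2$. The Frobenius norm argument of Appendix B gives

$$\sigma^*_{2m+2}\le2H\varepsilon/\sqrt m=O\big(m^{-2}\sqrt{\log m}\big).$$

Substituting into (5) with $n=m^2$ yields $E_2(m)=O(m^{-2}\log^{3/2}m)$. ∎
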